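# Reusing Class-Weighted Classifiers: Optimal Designs and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is optimal for one class weighting has an irreducible error under another (Xu et al., 2020). We determine how far this error can be lowered by fixing $m$ weightings in advance and combining the labels that their Bayes classifiers predict. First, we construct random weightings for which the expected error under any target weighting $q$ is at most $9\|q\|_\infty/m$, whatever the number $k$ of classes. Selecting one classifier instead of combining them can require $e^{\Omega(k)}$ classifiers. Next, we prove a matching lower bound. For every convex uncertainty set $Q$, the optimal error over the weightings dominated by $Q$ lies between $(\kappa_m-1)/(96m)$ and $10\kappa_m/m$, where $\kappa_m=\max_{q^1,\dots,q^m\in Q}\mathbb E[\max_jq^j_Y]$. This gives sharp rates for the sets that define label conditional value at risk (LCVaR) and its heterogeneous version (LHCVaR). Finally, we find the optimal rates for general cost matrices and for recovering class probabilities. With many classes, these tasks need at least quadratically more weightings.

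## 1 Introduction

Many classification systems must distinguish thousands of labels, and errors on different labels rarely cost the same. The usual remedy is to weight each training loss by its class. The right weights, however, often change after training: prices move, diseases become more or less prevalent, and users disagree about which mistakes matter. If a model reports class probabilities, one can rescale them. But many procedures provide only a decision. This is true of black-box classifiers, and of support vector machines, whose population solution is the Bayes label (Lin, 2002).

Xu et al. (2020) studied the price of using the wrong weights. For two classes, the Bayes classifier for a weighting $w$ thresholds $\eta(x)=\mathbb P(Y=1\mid X=x)$ at $t_w=w_0/(w_0+w_1)$. They showed that its excess risk under another weighting $q$, which they call the *irreducible error*, is at most
$$(q_0+q_1)\,|t_q-t_w|\;\mathbb P\big(\eta(X)\text{ lies between }t_q\text{ and }t_w\big).$$
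More data does not remove this error, which led them to minimize the worst risk over an uncertainty set of weightings.

More weightings do reduce it. By the bound above, a grid of $m$ thresholds serves every target with error at most $(q_0+q_1)/m$. For $k$ classes, a full grid has exponentially many points, and the most economical grid-based schemes still use about one grid per class (Zeng and Zhang, 2022).

In this paper, we find the best possible error with $m$ weightings. We start with a construction in which the weightings are random and share part of their randomness. Its error is at most $9\|q\|_\infty/m$, so the two-class rate holds for every $k$. With a trimmed combination rule, the construction also tolerates classifiers that are only approximately optimal.

Next, we show that this cannot be improved. One parameter of the uncertainty set controls both the upper and the lower bound. For example, take the LCVaR set at level $\alpha\le1/2$ with $k\ge1/\alpha$ equally likely classes. Then $\Theta(1/(\alpha\varepsilon))$ weightings are necessary and sufficient for a small error $\varepsilon$.

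Finally, we examine where the rate $1/m$ stops. With many classes, general cost matrices force the rate $m^{-1/2}$, even with only two decisions. If the classifiers minimize risk within a restricted function class, exponentially many weightings can be needed.

Section 2 defines the problem. Section 3 gives the construction, and Section 4 the matching lower bounds. Section 5 treats general costs and restricted classes, and Section 6 lists what remains open. All proofs are in the appendices.

### 1.1 Further Related Work

The closest work estimates class probabilities from weighted classifiers. Langford and Zadrozny (2005) and Wang et al. (2008) treat two classes. For $k$ classes, the method of Wu et al. (2010) has cost exponential in $k$, that of Wang et al. (2019) uses $\binom k2$ one-dimensional grids, and the baseline scheme of Zeng and Zhang (2022) uses $k-1$. Our results show that linear growth in $k$ is necessary for recovery in $\ell_1$, but not for recovery in $\ell_2$ or for reweighting. We know of no earlier lower bounds for these problems.

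The Gumbel-max identity (Yellott, 1977) gives a baseline that is free of $k$. Under independent inverse-exponential weights, each Bayes classifier draws a label from the conditional distribution. Counting votes then gives error $O(1/\sqrt{\alpha m})$ on the LCVaR set. Our rate is the square of this. Related problems allow stronger access. Output codes merge labels (Langford and Beygelzimer, 2005), and logit-bias attacks choose weights adaptively for each input (Carlini et al., 2024). Gibbs and Tibshirani (2025) combine a grid of weighted binary risk minimizers for omniprediction.

Our proofs borrow several ideas. The construction builds on the Gumbel-max identity and on the classical fact that the endpoint of a density's support can be estimated at rate $1/m$. The probability estimator resembles the COMP decoder in group testing (Aldridge et al., 2019). Lemma 2 is an exchange argument from submodular maximization (Nemhauser et al., 1978). The lower bound for general costs is modeled on the one-way Gap-Hamming problem (Jayram et al., 2008).

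## 2 Preliminaries

### 2.1 Class Weighted Risk

Let $(X,Y)\sim P$ with $Y\in[k]=\{1,\dots,k\}$ and $k\ge2$. Write $p_i=\mathbb P(Y=i)$ and $\eta_i(x)=\mathbb P(Y=i\mid X=x)$. A *weighting* is a nonzero vector $q\in[0,\infty)^k$, and it is *normalized* if $\mathbb E[q_Y]=1$. The $q$-weighted risk is $R_q(f)=\mathbb E[q_Y\mathbf 1\{f(X)\ne Y\}]$.

This risk is minimized by $f_q^*(x)=\arg\max_iq_i\eta_i(x)$, where ties go to the smallest label. Rescaling $q$ does not change $f_q^*$. The excess risk is
$$\mathcal E_q(f)=\mathbb E\Big[\max_iq_i\eta_i(X)-q_{f(X)}\eta_{f(X)}(X)\Big].\tag{1}$$
Throughout, $C$ denotes a universal constant, and $\asymp$ denotes equality up to universal constants.

### 2.2 Uncertainty Sets

Fix $p$ with positive entries. As in Xu et al. (2020), an *uncertainty set* $Q$ is a nonempty compact convex set of normalized weightings, and the robust risk is $\sup_{q\in Q}R_q(f)$. Their LHCVaR set is
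$$Q_{H,\alpha}=\{q:\mathbb E[q_Y]=1,\ 0\le q_i\le1/\alpha_i\text{ for all }i\}.$$
The LCVaR set $Q_\alpha$ is the case where every $\alpha_i$ equals $\alpha$.

Let $Q^\downarrow$ be the set of weightings that are coordinatewise at most some member of $Q$. The sets $Q$ and $Q^\downarrow$ define the same robust risk.

### 2.3 Designs and Decoders

**Definition 1.** A *design* of size $m$ is a random list of weightings $w^1,\dots,w^m$. The *code* of $x$ is $F(x)=(f^*_{w^1}(x),\dots,f^*_{w^m}(x))$, and a *decoder* is a map $g:[k]^m\to[k]$. For a set $Q$ of weightings, the *irreducible error with $m$ weightings* is
$$\mathrm{IE}_m(Q)=\inf_{\text{designs}}\ \sup_P\ \sup_{q\in Q}\ \mathbb E_w\min_g\mathcal E_q(g\circ F),$$
where $P$ ranges over all distributions with class probabilities $p$, and $\mathbb E_w$ averages over the design.

The decoder may depend on $P$, and our lower bounds allow this. The decoders in our upper bounds use only the target and the design. All of our lower bounds use finite feature spaces.

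## 3 Tradeoffs with Several Weightings

In this section, we first show that choosing among trained classifiers scales badly with $k$. We then show that combining them does not.

### 3.1 Selecting a Classifier

**Proposition 1.** *Let $k$ be even. There is a distribution with equally likely classes such that, for any $m<e^{k/64}$ classifiers $f_1,\dots,f_m$, some $q\in Q_{1/2}$ has $\mathcal E_q(f_j)\ge1/8$ for every $j$.*

### 3.2 Excess Risk Bounds

The construction starts from a weighting $h$, which should dominate most of each target.

**Definition 2 (anchored design).** Let $n=\lfloor m/2\rfloor$. Independently draw exponential variables $A_i^1,A_i^2$ with mean $1$, called *anchors*, and $T_i^j$ with mean $2$, for $i\in[k]$ and $j\in[2n]$. Set
$$B_i^j=\begin{cases}\min\{A_i^1,T_i^j\}&j\le n,\\ \min\{A_i^2,T_i^j\}&j>n,\end{cases}\qquad\qquad w_i^j=\frac{h_i}{B_i^j}.$$
If $m$ is odd, the last weighting is arbitrary and is ignored. For a target $q$, let $\theta_i=\min\{q_i/h_i,1\}$, with $\theta_i=0$ when $h_i=0$. The decoder $g_q$ outputs $\arg\max_i\theta_iV_i$, where
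$$V_i=\max\{B_i^j:F_j(x)=i\}$$
and the maximum of the empty set is $0$.

**Theorem 1.** *For every distribution $P$ and every weighting $q$, the anchored design satisfies*
$$\mathbb E_w\,\mathcal E_q(g_q\circ F)\le\frac{9\,\mathbb E[h_Y]}m+\mathbb E[(q_Y-h_Y)_+].$$
*Moreover,*
$$\mathbb E_w\sup_q\big\{\mathcal E_q(g_q\circ F)-\mathbb E[(q_Y-h_Y)_+]\big\}\le\frac{15\log(em)\,\mathbb E[h_Y]}m.$$

Rescaling $h$ does not change the code. A single design with constant $h$ therefore has error at most $9\|q\|_\infty/m$ for every $q$, and it requires no knowledge of $p$.

To see why the anchors help, take $h$ constant. They determine a number $Z=Z(x)$ such that classifier $j$ can predict label $i$ only if $B_i^j\le Z\eta_i(x)$. So $Z\eta_i(x)$ is the upper endpoint of an observed sample, and $V_i$ estimates it at rate $1/m$. The unknown factor $Z$ cancels when labels are compared. The second set of anchors keeps $Z$ from being small too often.

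Trained classifiers are not exactly optimal, and one wrong answer can corrupt a maximum. We handle this by trimming. Let $g_{q,s}$ be the decoder in which $V_i$ is the $s$th largest of the values $B_i^j$ for which classifier $j$ predicts $i$, or $0$ if there are fewer than $s$ such values.

**Proposition 2.** *Let $\hat F=(\hat f_1,\dots,\hat f_m)$. Suppose that, conditionally on the design, each $\hat f_j$ has expected excess risk at most $r$ under the normalized weighting $w^j/\mathbb E[w^j_Y]$. For $s=\max\{1,\lceil m\sqrt r\log(km)\rceil\}$ and every $q$,*
$$\mathbb E\,\mathcal E_q(g_{q,s}\circ\hat F)\le C\,\mathbb E[h_Y]\Big(\frac1m+\sqrt r\log(km)\Big)+\mathbb E[(q_Y-h_Y)_+].$$

No margin condition is needed, and the classifiers may be trained on the same data.

## 4 Irreducible Error over Uncertainty Sets

We now choose $h$ to suit the uncertainty set, and show that no other design does substantially better.

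**Definition 3.** The *envelope size* of $Q$ at order $m$ is
$$\kappa_m(Q)=\max_{q^1,\dots,q^m\in Q}\mathbb E\Big[\max_jq^j_Y\Big]\in[1,m].$$

**Theorem 2.** *For every $p$, every uncertainty set $Q$ and every $m\ge1$,*
$$\frac{\kappa_m(Q)-1}{96\,m}\le\mathrm{IE}_m(Q^\downarrow)\le\frac{10\,\kappa_m(Q)}m.$$
*In particular, $\mathrm{IE}_m(Q^\downarrow)\asymp\kappa_m(Q)/m$ whenever $\kappa_m(Q)\ge2$.*

The bounds hold for each individual pair $(p,Q)$. The number of classes and their imbalance enter only through $\kappa_m$.

### 4.1 Connections to Label CVaR

For the sets of Xu et al. (2020), the lower bound holds without passing to $Q^\downarrow$.

**Corollary 1.** *Let $\kappa=\sum_i\min\{1,p_i/\alpha_i\}$. If $\kappa\ge2$, then*
$$\mathrm{IE}_m(Q_{H,\alpha})\asymp\min\{1,\kappa/m\}.$$

For LCVaR with equally likely classes, $\kappa=\min\{k,1/\alpha\}$.

One might hope to gain by fitting the weightings to $P$. With two classes and an atomless $\eta(X)$, this works. We can place thresholds so that each gap has both length and probability $O(1/m)$, and the bound of Xu et al. becomes $O((q_0+q_1)/m^2)$. With many classes, the gain disappears.

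**Proposition 3.** *Let $p$ be uniform, $\alpha\le1/2$ and $k\ge8m+2$. There are a single distribution $P$ and $4m$ targets in $Q_\alpha$ with the following property. For every list of $m$ weightings, the average of $\min_g\mathcal E_q(g\circ F)$ over these targets is at least $\frac1{640}\min\{1,1/(\alpha m)\}$.*

### 4.2 Divergence Balls

Other uncertainty sets give other exponents.

**Corollary 2.** *Let $p$ be uniform and $d=\min\{k,m\}$. Let $Q$ consist of the normalized weightings with $\mathbb E[(q_Y-1)^2]\le\rho$, where $8/d\le\rho\le d$. Then $\mathrm{IE}_m(Q^\downarrow)\asymp\sqrt{\rho d}/m$.*

## 5 Limits of Weighting

### 5.1 General Costs and Class Probabilities

Xu et al. (2020) note that in binary classification, weighting also yields the optimal rules for a range of other metrics. We ask how well weighted classifiers serve other multiclass decision problems.

A cost matrix $L:[D]\times[k]\to[0,1]$ has $D\ge2$ possible decisions. Define $\mathrm{IE}_m(k,D)$ as in Definition 1, with decoders taking values in $[D]$, with the supremum over all $P$ and $L$, and with $\mathcal E_q$ replaced by the excess expected cost over the Bayes rule.

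**Theorem 3.** *Let $d=\min\{k,m\}$. For all $k,D\ge2$ and $m\ge1$,*
$$\mathrm{IE}_m(k,D)\asymp\frac{\sqrt{d\,\min\{d,\log D\}}}m.$$
*Moreover, the minimax value of $\mathbb E\|\hat\eta(F(X))-\eta(X)\|$, over designs and estimators $\hat\eta$ that may depend on the design, is of order $\sqrt d/m$ in $\ell_2$ and of order $d/m$ in $\ell_1$.*

For $k\ge m$, choosing between two decisions thus has rate $m^{-1/2}$, while choosing among $k$ labels with bounded class weights has rate $1/m$. Reweighting compares single probabilities, whereas a general cost matrix can sum many small ones.

### 5.2 Restricted Function Classes

It also matters that the base classifiers approximate Bayes classifiers.

**Proposition 4.** *Let $k$ be even and $1\le m\le e^{k/392}/(2k)$. There is a finite class $\mathcal F$ such that, for every design, some $P$ with equally likely classes and some $q\in Q_{1/2}$ have the following property. With probability at least $1/2$ over the design, all choices of $f_j\in\arg\min_{f\in\mathcal F}R_{w^j}(f)$ and all decoders $g$ satisfy*
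$$R_q\big(g(f_1,\dots,f_m)\big)\ge\min_{f\in\mathcal F}R_q(f)+\tfrac19.$$

## 6 Discussion

We have shown that $m$ weightings fixed in advance lower the irreducible error to order $\kappa_m/m$, and no further once $\kappa_m\ge2$. Several questions remain. For a general uncertainty set, our lower bound uses targets in $Q^\downarrow$, so we do not determine $\mathrm{IE}_m(Q)$ itself. We do not know whether the logarithm in the second part of Theorem 1 is necessary, or whether the dependence on $r$ in Proposition 2 is optimal. The rate for weightings fitted to $P$ is open when $k$ is large but much smaller than $m$. On the applied side, the anchored weights are heavy-tailed, and we have not tested how practical learners behave under them.

## Appendix A. Organization

Appendix B analyzes the anchored design and proves Theorem 1 and Proposition 2. Appendix C proves the results of Section 4, and Appendix D proves Theorem 3. Propositions 1 and 4 share a construction and are proved in Appendix E. Appendix F states the standard facts that we use.

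## Appendix B. Anchored Design Proofs

Let $\bar q_i=\min\{q_i,h_i\}=\theta_ih_i$. We have $q\ge\bar q$ and $\max_iq_i\eta_i\le\max_i\bar q_i\eta_i+\sum_i(q_i-h_i)_+\eta_i$. So (1) gives
$$\mathcal E_q(f)\le\mathcal E_{\bar q}(f)+\mathbb E[(q_Y-h_Y)_+].\tag{2}$$

Fix $x$ and put $H=\sum_ih_i\eta_i(x)$. Its mean over $X$ is $\mathbb E[h_Y]$. If $H=0$, the integrand of $\mathcal E_{\bar q}(f)$ vanishes. Otherwise, let $v_i=h_i\eta_i(x)/H$, and let $i^*$ maximize $\theta_iv_i$. Then $v$ is a probability vector, $F_j(x)$ maximizes $v_i/B_i^j$, and the integrand equals
$$H\big(\theta_{i^*}v_{i^*}-\theta_{f(x)}v_{f(x)}\big).\tag{3}$$

Put $Z_\ell=\min_iA_i^\ell/v_i$ for $\ell=1,2$, and set
$$Z=\max\{Z_1,Z_2\},\qquad\lambda=\tfrac12e^{-Z/2}.$$
The *leading half* consists of the $n$ indices $j$ whose anchors attain this maximum. We call such an index an *$i$-solo of depth $u>0$* if $T_i^j=Zv_i-u$ and $T_{i'}^j>Zv_{i'}$ for all $i'\ne i$.

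**Lemma 1.**

1. *Every $j\in[2n]$ satisfies $\max_iv_i/B_i^j\ge1/Z$.*
2. *An $i$-solo of depth $u$ satisfies $B_i^j=Zv_i-u$ and $v_{i'}/B^j_{i'}\le1/Z$ for $i'\ne i$. Hence $F_j(x)=i$.*
3. *Condition on the anchors, and let $K\subseteq(0,Zv_i)$ be an interval. Independently, each index in the leading half is an $i$-solo with depth in $K$ with probability at least $\lambda|K|$.*
4. *$\mathbb E[e^{Z/2}]=8/3$ and $\mathbb E[e^{Z/2}/Z]=2\log3$.*

*Proof.* Part 1 holds because $B_i^j$ is at most its anchor. Part 2 holds because the leading anchor of each label $i'$ is at least $Zv_{i'}$. For part 3, the density of an $i$-solo at depth $u\in(0,Zv_i)$ is
$$\tfrac12e^{-(Zv_i-u)/2}\,e^{-Z(1-v_i)/2}\ge\lambda.$$
For part 4, $Z_1$ and $Z_2$ are independent exponentials with mean $1$, so $Z$ has density $2(e^{-z}-e^{-2z})$. The first integral is elementary. The second is Frullani's integral $2\int_0^\infty(e^{-z/2}-e^{-3z/2})\,dz/z$. ∎

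*Proof of Theorem 1.* If $F_j(x)=i$, then $B_i^j\le Zv_i$ by Lemma 1(1). Hence $\Delta_i=Zv_i-V_i$ lies in $[0,Zv_i]$. The decoded label $\hat\imath$ satisfies
$$Z\theta_{\hat\imath}v_{\hat\imath}\ge\theta_{\hat\imath}V_{\hat\imath}\ge\theta_{i^*}V_{i^*}\ge Z\theta_{i^*}v_{i^*}-\Delta_{i^*}.$$
So (3) is at most $H\Delta_{i^*}/Z$.

An $i$-solo of depth less than $u$ forces $\Delta_i<u$. Therefore $\mathbb P(\Delta_i\ge u\mid A)\le(1-\lambda u)^n$ for $0<u<Zv_i$, and
$$\mathbb E[\Delta_i\mid A]\le\frac1{\lambda(n+1)}\le\frac{4e^{Z/2}}m.$$
The label $i^*$ does not depend on the design, so Lemma 1(4) gives $\mathbb E[\Delta_{i^*}/Z]\le8\log(3)/m<9/m$. Integrating over $x$ and using (2) proves the first claim.

For the second claim, (3) is at most $H\max_i\Delta_i/Z$ for all $q$ at once. Labels with $v_i\le1/m$ have $\Delta_i/Z\le1/m$, which settles the case $m=1$. For $m\ge2$, we have $n\ge m/3$. There are at most $m$ other labels, and each has conditional tail at most $e^{-n\lambda u}$. By a union bound, the conditional mean of their largest $\Delta_i$ is at most $\log(em)/(n\lambda)$. Thus
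$$\mathbb E\max_i\frac{\Delta_i}Z\le\frac{1+12\log(3)\log(em)}m\le\frac{15\log(em)}m.\qquad∎$$

*Proof of Proposition 2.* Now $V_i$ denotes the trimmed score. Define
$$\rho_j=\max_i\frac{v_i}{B_i^j}-\frac{v_{\hat f_j(x)}}{B^j_{\hat f_j(x)}},\qquad\tau=\frac Zs\sum_{j\le2n}\rho_j.$$
The mean of $H\rho_j$ over $X$ is $\mathcal E_{w^j}(\hat f_j)$.

First, we bound every score from above. If $V_i>0$, then $s$ classifiers predict $i$ and have $B_i^j\ge V_i$. By Lemma 1(1), each of them has $\rho_j\ge1/Z-v_i/V_i$. It follows that
$$Zv_i\ge(1-\tau)V_i\quad\text{for every }i.\tag{4}$$

Next, we bound the score of $i=i^*$ from below. Let $N(a,b)$ count the $i$-solos with depth in $(a,b)$, and put
$$W=4\int_0^{Zv_i}\mathbf 1\{N(2u/3,u)<2s\}\,du.$$
Suppose that $\Delta=Zv_i-V_i$ is positive. There are two cases.

- If $N(\Delta/2,\Delta)<2s$, the integrand equals $1$ on $[3\Delta/4,\Delta]$, so $\Delta\le W$.
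- Otherwise, there are $2s$ solos with depth in $(\Delta/2,\Delta)$. They have $B_i^j>V_i$, so fewer than $s$ of them have $\hat f_j(x)=i$. By Lemma 1(2), each of the others has $\rho_j\ge v_i/B_i^j-1/Z\ge\Delta/(2Z^2)$. Hence $\Delta/Z\le2\tau$.

In all cases, $V_{i^*}/Z\ge v_{i^*}-2\tau-W/Z$. For $\tau\le1$, combining this with (4) gives
$$\theta_{\hat\imath}v_{\hat\imath}\ge(1-\tau)\,\theta_{i^*}V_{i^*}/Z\ge\theta_{i^*}v_{i^*}-3\tau-W/Z.$$
Since (3) never exceeds $H$, it is at most $H(\min\{1,3\tau\}+W/Z)$ for every $\tau$.

It remains to take expectations. Lemma 1(3) and Lemma 6 give $\mathbb E[W\mid A]\le24s/(\lambda(n+1))$, so $\mathbb E[W/Z]\le Cs/m$.

Let $G$ be the event that every $B_i^j$ is at least $1/(km^2)$. Each $B_i^j$ is exponential with rate $3/2$. Hence $\mathbb P(G^c)\le3/(2m)$ and $\mathbb E[\mathbf 1_G/B_i^j]\le C\log(km)$. By the hypothesis on $\hat f_j$,
$$\mathbb E\big[\mathbf 1_G\,\mathcal E_{w^j}(\hat f_j)\big]\le r\sum_ip_ih_i\,\mathbb E[\mathbf 1_G/B_i^j]\le Cr\,\mathbb E[h_Y]\log(km).$$
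Also, $\mathbb P(Z>\log(2m))\le1/m$ for each $x$. Bounding $\min\{1,3\tau\}$ by $1$ on these two exceptional events, we obtain
$$\mathbb E\,\mathcal E_{\bar q}(g_{q,s}\circ\hat F)\le C\,\mathbb E[h_Y]\Big(\frac sm+\frac{mr\log^2(km)}s\Big).$$
The choice of $s$ and (2) complete the proof. ∎

## Appendix C. Uncertainty Set Proofs

### C.1 Choosing the Envelope

**Lemma 2.** *Let $q^1,\dots,q^m$ attain $\kappa_m=\kappa_m(Q)$, and let $h$ be their coordinatewise maximum. Then $\mathbb E[(q_Y-h_Y)_+]\le\kappa_m/m$ for every $q\in Q^\downarrow$.*

*Proof.* It suffices to treat $q\in Q$. Let $h^{-j}$ be the maximum with $q^j$ omitted, taken to be $0$ if $m=1$. For each label $i$, at most one $j$ has $h_i>h_i^{-j}$. So $\sum_j\mathbb E[h_Y-h_Y^{-j}]\le\kappa_m$, and some $j$ has $\mathbb E[h_Y^{-j}]\ge\kappa_m-\kappa_m/m$. Replacing $q^j$ by $q$ and using maximality gives
$$\kappa_m\ge\mathbb E[h_Y^{-j}]+\mathbb E[(q_Y-h_Y^{-j})_+]\ge\kappa_m-\frac{\kappa_m}m+\mathbb E[(q_Y-h_Y)_+].\qquad∎$$

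### C.2 Hard Distributions

Let $\nu_0,\dots,\nu_J$ be probability vectors on $[k]$ with disjoint supports. Let $\mu$ be the law of $I=(I_0,\dots,I_J)$, where the $I_l\sim\nu_l$ are independent. Given a finite set $\mathcal B$ of vectors $\beta\in(0,1]^{J+1}$ with $\beta_0=1$, define
$$P_{\mathcal B}\big(X=(I,\beta),\,Y=I_l\big)=\frac{\mu(I)}{|\mathcal B|}\cdot\frac{p_{I_l}}{\nu_l(I_l)}\,\beta_l,\qquad l=0,\dots,J.$$
This gives each class $i$ mass at most $p_i$. We put the rest of each class on one additional point, so the class probabilities are exactly $p$.

For $c>0$, $l\ge1$ and $t\in[1/2,1]$, define the target
$$q_i^{c,l,t}=c\,\frac{t\nu_0(i)+\nu_l(i)}{(1+t)p_i}.$$
We use two properties of this construction.

**(P1)** Fix a weighting $w$ and a vector $I$. The prediction $f_w^*(I,\beta)$ does not depend on $\mathcal B$. As $\beta_l$ increases with the other coordinates fixed, the prediction changes at most once, and only to $I_l$.

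This holds because, up to a common factor, label $I_l$ has score $w_{I_l}p_{I_l}\beta_l/\nu_l(I_l)$, and labels outside $I$ have score $0$.

**(P2)** Suppose that $\beta^+,\beta^-\in\mathcal B$ have $l$th coordinates $t+\gamma$ and $t-\gamma$. If $f$ gives $(I,\beta^+)$ and $(I,\beta^-)$ the same label, these two points contribute at least $c\gamma\mu(I)/(2|\mathcal B|)$ to its excess risk under $q^{c,l,t}$.

To check this, measure weighted mass in units of $c\mu(I)/((1+t)|\mathcal B|)$. Label $I_0$ has mass $t$ at both points, label $I_l$ has mass $t\pm\gamma$, and other labels have mass $0$. The Bayes classifier collects $2t+\gamma$, and a common label collects at most $2t$.

**Lemma 3.** *Let $c_1,\dots,c_J,\varepsilon>0$ satisfy $\sum_l\lfloor c_l/\varepsilon\rfloor\ge2m$. If a set $Q'$ contains $q^{c_l,l,t}$ for all $l\in[J]$ and $t\in[1/2,1]$, then $\mathrm{IE}_m(Q')\ge\varepsilon/32$.*

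*Proof.* For each $l$ with $M_l=\lfloor c_l/\varepsilon\rfloor\ge1$, divide $[1/2,1]$ into $M_l$ equal intervals $[t-\gamma,t+\gamma]$, where $\gamma=1/(4M_l)$. Each pair $(l,t)$ defines an instance. Its target is $q^{c_l,l,t}$, and its set $\mathcal B=\{\beta^+,\beta^-\}$ has $l$th coordinates $t\pm\gamma$ and all other coordinates $1$. There are at least $2m$ instances.

Fix $I$ and a weighting $w$. Say that $w$ *resolves* an instance if $f_w^*$ differs at $(I,\beta^+)$ and $(I,\beta^-)$. By (P1), this requires $f_w^*(I,\mathbf 1)=I_l$, which holds for at most one $l$. For that $l$, the prediction changes across at most one interval. So each weighting resolves at most one instance.

For every $I$ and every list of $m$ weightings, the two codes therefore agree in at least half of the instances. By (P2), each such instance forces excess risk at least $c_l\mu(I)/(16M_l)\ge\varepsilon\mu(I)/16$ on these two points. Summing over $I$, the average of $\min_g\mathcal E_q(g\circ F)$ over the instances is at least $\varepsilon/32$. Averaging over the design completes the proof. ∎

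### C.3 Proofs

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and Lemma 2.

For the lower bound, assume $\kappa_m>1$ and take a tuple attaining $\kappa_m$. Assign each label to one member that is largest on that label. Let $S_l$ be the labels assigned to $q^l$, and put $c_l=\sum_{i\in S_l}p_iq_i^l\le1$. Then $\sum_lc_l=\kappa_m$.

Discard the members with $c_l=0$. Number the rest $0,\dots,J$ so that $c_0$ is largest, and note that $J<m$. Put $\nu_l(i)=p_iq_i^l\mathbf 1\{i\in S_l\}/c_l$. Then
$$q^{c_l,l,t}\le\frac{tq^0+q^l}{1+t}\in Q,$$
so all these targets lie in $Q^\downarrow$. For $\varepsilon=(\kappa_m-1)/(3m)$, we have $\sum_{l\ge1}\lfloor c_l/\varepsilon\rfloor\ge3m-J\ge2m$. Lemma 3 gives the result. ∎

*Proof of Corollary 1.* Let $a_i=\min\{1,p_i/\alpha_i\}$. The weighting $h_i=a_i/p_i$ dominates every member of $Q_{H,\alpha}$, so Theorem 1 gives the upper bound $9\kappa/m$. The excess risk under a normalized weighting is also at most $1$.

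For the lower bound, make each label with $a_i\ge2/3$ its own group. Collect the other labels greedily into groups whose totals lie in $[2/3,4/3)$, leaving a remainder below $2/3$. If this yields $J+1$ groups, then $\kappa<\frac43(J+1)+\frac23$. Since $\kappa\ge2$, we get
$$J\ge\max\{1,(3\kappa-6)/4\}\ge0.3\kappa.$$

Let $\nu_l$ be proportional to $a$ on group $l$, so that $\nu_l(i)\le3a_i/2$. Both $1/(1+t)$ and $t/(1+t)$ are at most $2/3$, so $q^{1,l,t}\in Q_{H,\alpha}$. Now apply Lemma 3 with $c_l=1$ and $\varepsilon=1/\lceil2m/J\rceil\ge\min\{1,J/(4m)\}$. ∎

*Proof of Proposition 3.* Let $J=4m$. Take $\nu_0,\dots,\nu_J$ uniform on disjoint sets of size $b=\lfloor k/(8m+2)\rfloor\ge k/(20m)$. Let $P=P_{\mathcal B}$ with $\mathcal B=\{1\}\times\{1/2,1\}^J$, and put $c=\min\{1,b/(\alpha k)\}$.

The entries of $q^{c,l,3/4}$ are at most $1/\alpha$. At least half of the labels are unused, so we can normalize this target by giving them a common weight of at most $2\le1/\alpha$. This yields $J$ targets in $Q_\alpha$. Unused labels have no mass at the points $(I,\beta)$, so (P2) still applies, with $\gamma=1/4$.

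Fix the weightings and $I$, and draw $\beta$ uniformly. By (P1), flipping $\beta_l$ changes the code only if $I_l$ occurs in the code when $\beta_l=1$. The probability of this is at most twice the probability that $I_l$ occurs in $F(I,\beta)$. A code contains at most $m$ labels, so the flip probabilities sum over $l$ to at most $2m=J/2$. On average over $l$, at least half of the $|\mathcal B|/2$ pairs in direction $l$ therefore share a code. By (P2), the average excess risk is at least $c/32\ge\frac1{640}\min\{1,1/(\alpha m)\}$. ∎

*Proof of Corollary 2.* For $q^1,\dots,q^m\in Q$, we have $\max_jq^j_Y\le1+(\sum_j(q_Y^j-1)^2)^{1/2}$. Also, every entry of a member of $Q$ is at most $1+\sqrt{k\rho}$. Hence $\kappa_m\le1+\sqrt{\rho d}$.

Conversely, split the labels into $d$ sets $S_j$, each of probability at least $1/(2d)$. Put $\delta=\sqrt{\rho/(2d)}$. The weightings $1-\delta+\delta\mathbf 1_{S_j}/\mathbb P(Y\in S_j)$ lie in $Q$, and they show that $\kappa_m\ge d\delta=\sqrt{\rho d/2}\ge2$. Apply Theorem 2. ∎

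## Appendix D. General Cost Proofs

We prove Theorem 3, writing $L_a=L(a,\cdot)$.

### D.1 Upper Bounds

Suppose first that $m\le k$. Use the weights $w_i^j=1/T_i^j$, with no anchors. For each $x$, the code consists of $m$ independent draws from $\eta(x)$. Their empirical distribution $\hat\eta$ satisfies $\mathbb E\|\hat\eta-\eta\|_2\le m^{-1/2}$ and $\|\hat\eta-\eta\|_1\le2$. By Lemma 5, minimizing $\langle L_a,\hat\eta\rangle$ has expected excess cost at most $\min\{1,C\sqrt{\log(D)/m}\}$.

Now suppose that $m>k$. Use the anchored design with $h=\mathbf 1$, so that $v=\eta(x)$ in the notation of Appendix B. Call an index $j$ in half $\ell$ *quiet* if $T_i^j>Z_\ell v_i$ for all $i$.

Quiet indices can be recognized from the code. If $j$ is quiet, the predicted label $i$ has $A_i^\ell=Z_\ell v_i<T_i^j$. Otherwise, it almost surely has $T_i^j<Z_\ell v_i\le A_i^\ell$.

Let $N_\ell$ be the number of quiet indices in half $\ell$, and define
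$$u_i=\sum_{\ell:\,N_\ell>0}\Big(N_\ell\min_{j\text{ quiet in half }\ell}T_i^j-2\Big).$$
Condition on the anchors and on the set of quiet indices. By memorylessness, the residuals $T_i^j-Z_\ell v_i$ at quiet indices are independent exponentials with mean $2$. Therefore
$$u=S\eta(x)+\zeta,\qquad S=N_1Z_1+N_2Z_2,$$
where $\zeta$ is a sum of at most two vectors of independent centered exponentials of scale $2$.

Let $N$ be the quiet count of the leading half. Given the anchors, $N\sim\mathrm{Bin}(n,e^{-Z/2})$, and $S\ge NZ$. For $y>0$, we have $\min\{1,y/S\}\le(1+2y/Z)/(N+1)$, with the left side read as $1$ when $S=0$. So Lemmas 1(4) and 6 give
$$\mathbb E\min\{1,y/S\}\le C(1+y)/m.\tag{5}$$

The decision minimizing $\langle L_a,u\rangle$ has excess cost at most $\min\{1,2\max_a|\langle L_a,\zeta\rangle|/S\}$. By Lemma 5 and the bound $\mathbb E\|\zeta\|_1\le Ck$, the conditional mean of this maximum is at most $C\sqrt{k\min\{k,\log D\}}$. Jensen's inequality and (5) give the cost bound.

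For probabilities, let $\hat\eta$ be the Euclidean projection of $u/\sum_iu_i$ onto the simplex, chosen arbitrarily if the sum is $0$. Put $\Xi=\|\zeta\|_2+|\sum_i\zeta_i|$, whose conditional mean is at most $C\sqrt k$. If $\Xi<S/2$, then
$$\|\hat\eta-\eta\|_2\le\frac{\|\zeta-\eta\sum_i\zeta_i\|_2}{S+\sum_i\zeta_i}\le\frac{2\Xi}S.$$
Thus $\|\hat\eta-\eta\|_2\le2\min\{1,2\Xi/S\}$ in all cases. By Jensen's inequality and (5), its mean is at most $C\sqrt k/m$. The Cauchy–Schwarz inequality then gives $Ck/m$ in $\ell_1$.

### D.2 Lower Bounds

Here we take $d=\min\{k-1,m\}$, which changes $d$ by a factor of at most $2$. Put
$$K=\lceil48m/d\rceil,\qquad M=48K,\qquad\gamma=\frac1{2M}\asymp\frac dm.$$
Draw $t_1,\dots,t_d$ independently and uniformly from the midpoints of the $M$ equal intervals that divide $[0,1]$. For $\omega\in\{\pm1\}^d$, let $\beta_i=t_i+\gamma\omega_i$ and
$$P(X=\omega,Y=i)=2^{-d}\frac{\beta_i}{2d}\quad(i\le d),\qquad P(X=\omega,Y=d+1)=2^{-d-1}.$$
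The remaining mass goes on one additional point.

First, we show that the code reveals little about a uniform $\omega$. Fix the weightings, and let $N_i$ count the classifiers that predict $i$ at $\omega$. With the other coordinates fixed, $N_i$ is nondecreasing in $\beta_i$, and the code changes only when $N_i$ does. So among the lowest $M-K$ intervals, the number across which the code changes is at most the value of $N_i$ at $\beta_i=1-K/M$. That value is at most $M/K$ times the mean of $N_i$ over $\beta_i$.

Let $\pi_i$ be the probability, over $t$ and $\omega$, that flipping $\omega_i$ changes the code. We have shown that $\pi_i\le K/M+\mathbb E[N_i]/K$. Since $\sum_iN_i\le m$, it follows that $\sum_i\pi_i\le d/24$.

Put $\xi=\mathbb E[\omega\mid F(\omega),t]$. Pairing each $\omega$ with its $i$th flip gives $\mathbb E[\xi_i^2]=\mathbb E[\omega_i\xi_i]\le\pi_i$. Hence
$$\mathbb E\|\xi\|_2^2\le d/24.\tag{6}$$

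Next, we define the costs. Split $[d]$ into $b=\min\{d,\lfloor\log_2D\rfloor\}$ blocks, each of size at least $d/(2b)$, and let $l(i)$ be the block of $i$. Draw independent uniform signs $\sigma_i$. Decisions are vectors $a\in\{\pm1\}^b$, repeated as needed to reach $D$ decisions. Set $L=(1-U)/2$, where
$$U(a,i)=a_{l(i)}\sigma_i\quad(i\le d),\qquad U(a,d+1)=-\frac1d\sum_{i\le d}a_{l(i)}\sigma_it_i,$$
and $U=0$ on the other labels.

Up to a term that does not depend on $a$, the cost contributed by the point $\omega$ is $-2^{-d}\frac\gamma{4d}\sum_ia_{l(i)}\sigma_i\omega_i$. The excess cost of the best decoder, averaged over $t$ and $\sigma$, is therefore at least
$$\frac\gamma{4d}\sum_{l=1}^b\Big(\mathbb E\Big|\sum_{l(i)=l}\sigma_i\omega_i\Big|-\mathbb E\Big|\sum_{l(i)=l}\sigma_i\xi_i\Big|\Big).$$
By Lemma 6, the first terms sum to at least $\sqrt{bd/6}$. Since $\xi$ is independent of $\sigma$, the Cauchy–Schwarz inequality and (6) bound the sum of the second terms by $\sqrt{bd/24}$. The excess cost is thus at least
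$$\frac\gamma{4d}\sqrt{\frac{bd}{24}}\asymp\frac{\sqrt{bd}}m.$$
This holds for every list of weightings, and hence for every design.

Finally, take $b=d$. The decision that is optimal for an estimate $\hat\eta$ has excess cost at most $\sum_{i\le d+1}|\hat\eta_i-\eta_i|$. This sum is at most $\|\hat\eta-\eta\|_1$ and at most $\sqrt{d+1}\,\|\hat\eta-\eta\|_2$. Both estimation lower bounds follow. ∎

## Appendix E. Selection and Restricted Classes

Let $Y$ be uniform on $[k]$, let $Y'$ be uniform on the other labels, and let $U$ be the unordered pair $\{Y,Y'\}$. Minimizing $R_w(f)$ is the same as maximizing the weighted accuracy $\mathrm{acc}_w(f)=\mathbb E[w_Y\mathbf 1\{f(X)=Y\}]$. Over functions of $U$, the maximum is $\Phi(w)=\frac12\mathbb E\max\{w_Y,w_{Y'}\}$. For a set $W$ of size $s$,
$$\Phi(\mathbf 1_W)=\frac sk\Big(1-\frac{s-1}{2(k-1)}\Big).\tag{7}$$
Let $S$ be a uniformly random set of $k/2$ labels, and put $q^S=2\cdot\mathbf 1_S\in Q_{1/2}$. Then $\Phi(q^S)=\frac34+\frac1{4(k-1)}$.

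*Proof of Proposition 1.* Take $X=U$. The class-conditional accuracies of any classifier $f$ have mean at most $1/2$, and $\mathrm{acc}_{q^S}(f)$ is their mean over $S$. By Lemma 4, this exceeds $5/8$ with probability at most $e^{-k/64}$. A union bound gives a set $S$ for which all $m$ classifiers have weighted accuracy at most $5/8$. The optimum is at least $3/4$. ∎

*Proof of Proposition 4.* Let $X=(U,\tilde Y)$. Let $\mathcal F$ consist of all functions of $U$, together with $f_0(X)=\tilde Y$. Under $P_S$, if $Y\in S$ we set $\tilde Y=Y$ with probability $7/8$. In all other cases, $\tilde Y=Y'$. Thus $\mathrm{acc}_w(f_0)=\frac7{8k}\sum_{i\in S}w_i$.

Fix a nonempty set $W$ of size $s$. If $s\le k/4$, then (7) gives $\Phi(\mathbf 1_W)>7s/(8k)\ge\mathrm{acc}_{\mathbf 1_W}(f_0)$. If $s>k/4$, then $\Phi(\mathbf 1_W)\ge s/(2k)$. In this case, $\mathrm{acc}_{\mathbf 1_W}(f_0)\ge\Phi(\mathbf 1_W)$ requires $|W\cap S|\ge4s/7$. By Lemma 4, this has probability at most $e^{-s/98}\le e^{-k/392}$.

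Both $\Phi(w)$ and $\mathrm{acc}_w(f_0)$ are the integrals over $t>0$ of their values at the indicators of the level sets $\{i:w_i>t\}$. Each weighting has at most $k$ nonempty level sets. So with probability at least $1-mke^{-k/392}\ge1/2$, the classifier $f_0$ is strictly suboptimal for all $m$ weightings. By averaging, the same holds for some fixed $S$, with the probability taken over the design.

On this event, every $f_j$ is a function of $U$, and so is every decoded classifier. Its $q^S$-risk exceeds that of $f_0$ by at least $\frac78-\Phi(q^S)=\frac18-\frac1{4(k-1)}$. The hypothesis on $m$ forces $k>392$, so this gap is at least $1/9$. ∎

## Appendix F. Standard Lemmas

**Lemma 4** (Hoeffding, 1963). *The mean of $s$ values drawn without replacement from a finite population in $[0,1]$ exceeds the population mean by $t>0$ or more with probability at most $e^{-2st^2}$.*

**Lemma 5** (maximal inequalities; Boucheron et al., 2013, Chapter 2). *Let $L_1,\dots,L_D\in[0,1]^k$ with $D\ge2$. If $\hat\eta$ is the empirical distribution of $m$ independent draws from $\eta$, then*
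$$\mathbb E\max_a|\langle L_a,\hat\eta-\eta\rangle|\le\sqrt{\log(2D)/(2m)}.$$
*If $\zeta$ has independent centered exponential entries of scale $2$, then*
$$\mathbb E\max_a|\langle L_a,\zeta\rangle|\le C\big(\sqrt{k\log D}+\log D\big).$$

**Lemma 6.** *If $N_t\sim\mathrm{Bin}(n,t)$ and $a$ is a positive integer, then*
$$\mathbb E\frac1{N_t+1}\le\frac1{(n+1)t},\qquad\int_0^1\mathbb P(N_t<a)\,dt\le\frac a{n+1}.$$
*A sum $\Sigma$ of $s$ independent uniform signs satisfies $\mathbb E|\Sigma|\ge\sqrt{s/3}$.*

*Proof.* The first expectation equals $(1-(1-t)^{n+1})/((n+1)t)$. The second bound follows from the beta integral $\int_0^1\mathbb P(N_t=j)\,dt=1/(n+1)$ for $0\le j\le n$. The last follows from Hölder's inequality $(\mathbb E\Sigma^2)^3\le(\mathbb E|\Sigma|)^2\,\mathbb E\Sigma^4$ and the bound $\mathbb E\Sigma^4\le3s^2$. ∎
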